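\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bs}{\boldsymbol}
\newcommand{\bv}{\bs{v}}
\newcommand{\bu}{\bs{u}}
\newcommand{\bw}{\bs{w}}
\newcommand{\by}{\bs{y}}
\newcommand{\bh}{\bs{h}}
\newcommand{\bk}{\bs{k}}
\newcommand{\bx}{\bs{x}}
\newcommand{\ff}{\bs{f}}
\newcommand{\bV}{\bs{V}}
\newcommand{\bG}{\bs{G}}
\newcommand{\bN}{\bs{N}}
\newcommand{\bX}{\bs{X}}
\newcommand{\bY}{\bs{Y}}
\newcommand{\E}{\bs{\mathcal{E}}}
\newcommand{\Uad}{\bs{U}_{\rm ad}}
\newcommand{\LL}{\bs{L}_2(\Omega)}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[Optimal control of rigid-viscoplastic media]
{A short proof of the existence of optimal controls for rigid-viscoplastic media with continuous viscosity}
\author{Claude}
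\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.} We give a short proof of the theorem of Artemov and Skobaneva on the existence of an optimal control for steady 3D flows of a Bingham-type medium under the no-slip condition. As in their work, the control set is bounded and weakly closed, the cost is sequentially weakly lower semicontinuous, and the viscosity lies between two positive constants and defines a monotone stress. The proof uses convexity, weak compactness and Brouwer's theorem, and no theory of monotone or pseudomonotone operators. We require the viscosity to be continuous at positive shear rates, as the original proof tacitly does. We show that this is necessary: for every other viscosity in the class, there are data with no optimal solution.
\end{quote}

\section{Introduction}

A medium of Bingham type deforms only where the stress exceeds a yield threshold. Its stress is not determined by the strain rate in the rigid zones, so its flows are described by variational inequalities. The variational approach to such media goes back to Mosolov and Miasnikov \cite{MM} and to Duvaut and Lions \cite{DL}.

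Artemov and Skobaneva \cite{AS}, building on the work \cite{BA} on nonlinear-viscous fluids, obtained the existence of an optimal distributed control for steady three-dimensional flows of this kind. They find admissible pairs from the existence theorem for pseudomonotone variational inequalities \cite{Lions}, which itself rests on Brouwer's theorem, finite-dimensional approximation and a limit passage in the nonlinear operator. A second such limit passage shows that the admissible set is weakly closed. We know of no other published proof of their theorem. Pseudomonotone operators also appear in recent work on more general Bingham models \cite{JM}; for related control problems see \cite{GTS, DQ}.

This note gives a direct proof. Once the viscous and plastic terms are combined into one convex potential, each test function defines a sequentially weakly closed set of velocity--control pairs, and the zero test function defines a bounded one. By Brouwer's theorem, any finitely many of these sets have a common point. Their intersection, which is the admissible set, is therefore both nonempty and weakly compact. We never pass to a weak limit in the viscous stress, and we quote no existence theorem for variational inequalities and no minimax theorem.

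The ingredients are classical. The passage between a variational inequality and a convex potential is standard \cite[Ch.~II]{ET}. The intersection argument is the one behind Ky Fan's minimax inequality \cite{Fan, BNS}, and we carry it out with a partition of unity in the manner of Browder \cite{Browder}. The closest work in method is that of Ghoussoub \cite{Gh}, who treats the steady Navier--Stokes equations as a convex potential plus a conservative operator, by means of selfdual Lagrangians and Fan's inequality. Our contribution is to use this structure, without duality, to solve the state problem and the control problem in one argument.

One hypothesis needs comment. The statement in \cite{AS} asks only for a measurable viscosity $\mu$, but the proof there uses hemicontinuity of the viscous operator, which forces $\mu$ to be continuous on $(0,\infty)$. Theorem~\ref{main} is the theorem of \cite{AS} with this assumption made explicit. Theorem~\ref{sharp} shows that the statement is false for every viscosity that the assumption excludes. Thus our proof covers all viscosities for which the original assertion is true.

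\section{Statement of the optimal control problem}

Let $\Omega\subset\mathbb{R}^3$ be a nonempty bounded open set; no smoothness of its boundary will be needed. The problem posed in \cite{AS} is
\begin{gather}
(\bv\cdot\nabla)\bv-\dv\bs{\sigma}+\nabla p=\ff+\bu,\qquad \dv\bv=0\quad\text{in }\Omega,\label{p1}\\
\bs{\sigma}=\mu(|\E|)\E+g\frac{\E}{|\E|}\quad\text{if }\E\neq\bs{0},\qquad |\bs{\sigma}|\le g\quad\text{if }\E=\bs{0},\label{p2}\\
\bv|_{\partial\Omega}=\bs{0},\label{p3}\\
\bu\in\Uad,\qquad J(\bv,\bu)\to\min.\label{p4}
\end{gather}
Here $\bv$ is the velocity, $p$ the pressure, $\bs{\sigma}$ the deviatoric stress and $\bu$ the control, while $\E=\E(\bv)=\frac12(\nabla\bv+(\nabla\bv)^T)$ is the strain rate. For matrices we write $\bX:\bY=\sum_{i,j}X_{ij}Y_{ij}$ and $|\bX|^2=\bX:\bX$. The data are the body force $\ff$, the viscosity $\mu$, the yield threshold $g=g(\bx)$, the control set $\Uad$ and the cost $J$.

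\section{Function spaces}

Bold letters denote spaces of vector fields, and $(\cdot,\cdot)_2$ is the inner product of $\LL$. We work in
$$
\bV=\{\bv\in\bs{H}^1_0(\Omega):\ \dv\bv=0\},\qquad \|\bv\|_{\bV}^2=\int_\Omega|\E(\bv)|^2\,dx.
$$
By the inequalities of Korn and Poincar\'e, this norm is equivalent to the Sobolev norm. Hence $\bV$ is a separable Hilbert space, and by the Rellich--Kondrachov theorem it is compactly embedded in $\bs{L}_4(\Omega)$ and in $\LL$; see \cite{DL, Temam}. Let $C_\Omega$ be the norm of the last embedding.

For $\bv,\bw\in\bV$ put
$$
b(\bv,\bw)=\sum_{i=1}^3\int_\Omega v_i\,\bv\cdot\frac{\partial\bw}{\partial x_i}\,dx.
$$
This expression is linear in $\bw$ and, by H\"older's inequality, continuous in $\bv$ with respect to the norm of $\bs{L}_4(\Omega)$. It satisfies the usual identities
\begin{equation}\label{skew}
b(\bv,\bw)=-\bigl((\bv\cdot\nabla)\bv,\bw\bigr)_2,\qquad b(\bv,\bv)=0.
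\end{equation}
The first is an integration by parts using $\dv\bv=0$. For $\bw=\bv$ it reads $b(\bv,\bv)=-b(\bv,\bv)$, which gives the second.

\section{Main assumptions}

The hypotheses of \cite{AS}, with the same numbering, are these:
\begin{itemize}
\item[(i)] {\it $\Uad$ is a nonempty, bounded, sequentially weakly closed subset of $\LL$};
\item[(ii)] {\it $J\colon\bV\times\LL\to\mathbb{R}$ is sequentially weakly lower semicontinuous};
\item[(iii)] {\it $\bigl(\mu(|\bX|)\bX-\mu(|\bY|)\bY\bigr):(\bX-\bY)\ge0$ for all symmetric $3\times3$ matrices $\bX$ and $\bY$};
\item[(iv)] {\it $\mu$ is measurable and $0<\mu_0<\mu(s)<\mu_1$ for all $s\ge0$, where $\mu_0,\mu_1$ are constants};
\item[(v)] {\it $g\in L_2(\Omega)$ and $g>0$ almost everywhere};
\item[(vi)] {\it $\ff\in\LL$}.
\end{itemize}

\begin{remark}\label{rembeta}
The function $\beta(s)=s\mu(s)$ is nondecreasing on $[0,\infty)$. To see this, apply (iii) to two nonnegative multiples of one matrix of norm $1$. By (iv), $\mu_0s\le\beta(s)\le\mu_1s$.
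\end{remark}

\section{Variational formulation: admissible pairs and optimal solutions}

We keep the definitions of \cite{AS}. Write $\phi_g(\bv)=\int_\Omega g|\E(\bv)|\,dx$.

\begin{definition}
A pair $(\bv,\bu)\in\bV\times\Uad$ is {\it admissible} if, for all $\bw\in\bV$,
\begin{multline}\label{vi}
-b(\bv,\bw)+\int_\Omega\mu(|\E(\bv)|)\E(\bv):\E(\bw-\bv)\,dx\\
+\phi_g(\bw)-\phi_g(\bv)\ge(\ff+\bu,\bw-\bv)_2.
\end{multline}
The set of admissible pairs is denoted by $\bG$.
\end{definition}

\begin{definition}
An {\it optimal solution} of \eqref{p1}--\eqref{p4} is a minimizer of $J$ on $\bG$.
\end{definition}

\begin{remark}\label{remenergy}
Since $b(\bv,\bv)=0$, the choices $\bw=\bs{0}$ and $\bw=2\bv$ in \eqref{vi} give opposite inequalities. So every admissible pair satisfies the energy equality
\begin{equation}\label{energy}
\int_\Omega\mu(|\E(\bv)|)\,|\E(\bv)|^2\,dx+\int_\Omega g|\E(\bv)|\,dx=\int_\Omega(\ff+\bu)\cdot\bv\,dx.
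\end{equation}
\end{remark}

\section{The solvability theorem for the optimal control problem}

\begin{theorem}\label{main}
Assume {\rm (i)--(vi)}, and let $\mu$ be continuous on $(0,\infty)$. Then problem \eqref{p1}--\eqref{p4} has an optimal solution, and every optimal solution satisfies \eqref{energy}.
\end{theorem}

Apart from the compact embeddings above, we rely on two textbook results.

\begin{lemma}[Brouwer's theorem]\label{brouwer}
A continuous map of a nonempty compact convex subset of a finite-dimensional normed space into itself has a fixed point.
\end{lemma}

\begin{lemma}[see {\cite[Ch.~3]{Brezis}}]\label{weak}
In a separable Hilbert space, closed balls are compact and metrizable in the weak topology, and continuous convex functionals are weakly lower semicontinuous.
\end{lemma}

{\bf Proof of Theorem \ref{main}.}

{\bf Step 1.} We first express \eqref{vi} through a convex potential. Put
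$$
F(s)=\int_0^s\beta(r)\,dr,\qquad \Psi(\bv)=\int_\Omega F(|\E(\bv)|)\,dx,\qquad \Phi=\Psi+\phi_g.
$$
By Remark~\ref{rembeta}, $F$ is convex and nondecreasing, $F(s)\ge\mu_0s^2/2$, and $|F(s)-F(r)|\le\mu_1(s+r)|s-r|$. Also, $\phi_g$ is a continuous seminorm by (v). Hence $\Psi$ and $\Phi$ are convex and continuous on $\bV$, with $\Phi(\bs{0})=0$ and $\Phi(\bv)\ge\frac{\mu_0}{2}\|\bv\|_{\bV}^2$. For $\bw\in\bV$ define
\begin{gather*}
R(\bv,\bu,\bw)=\Phi(\bv)-\Phi(\bw)+b(\bv,\bw)+(\ff+\bu,\bw-\bv)_2,\\
\bG_{\bw}=\{(\bv,\bu)\in\bV\times\Uad:\ R(\bv,\bu,\bw)\le0\}.
\end{gather*}
We claim that
\begin{equation}\label{cap}
\bG=\bigcap_{\bw\in\bV}\bG_{\bw}.
\end{equation}

Since $\beta$ is continuous and $\beta(0)=0$, the function $\bX\mapsto F(|\bX|)$ is differentiable everywhere, with gradient $\mu(|\bX|)\bX$. Therefore, for $\bv,\bh\in\bV$,
\begin{equation}\label{der}
\lim_{t\downarrow0}\frac{\Psi(\bv+t\bh)-\Psi(\bv)}{t}=\int_\Omega\mu(|\E(\bv)|)\E(\bv):\E(\bh)\,dx,
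\end{equation}
by dominated convergence with the majorant $\mu_1(|\E(\bv)|+|\E(\bh)|)\,|\E(\bh)|$.

Take $\bh=\bw-\bv$. By convexity, the limit \eqref{der} is at most $\Psi(\bw)-\Psi(\bv)$, so \eqref{vi} implies $R(\bv,\bu,\bw)\le0$. Conversely, suppose that $R(\bv,\bu,\bv+t\bh)\le0$ for $0<t\le1$. Dividing by $t$ and using $b(\bv,\bv)=0$ and the convexity of $\phi_g$, we get
$$
\frac{\Psi(\bv+t\bh)-\Psi(\bv)}{t}+\phi_g(\bw)-\phi_g(\bv)\ge b(\bv,\bw)+(\ff+\bu,\bw-\bv)_2.
$$
Letting $t\downarrow0$ gives \eqref{vi}. This proves \eqref{cap}.

{\bf Step 2.} Each $\bG_{\bw}$ is sequentially weakly closed in $\bV\times\LL$. Indeed, let $(\bv_n,\bu_n)\in\bG_{\bw}$ converge weakly to $(\bv,\bu)$. Then $\bu\in\Uad$ by (i). The last two terms of $R$ converge, because $\bv_n\to\bv$ strongly in $\bs{L}_4(\Omega)$ and in $\LL$, and $\Phi(\bv)\le\liminf\Phi(\bv_n)$ by Lemma~\ref{weak}. Hence $R(\bv,\bu,\bw)\le0$.

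The set $\bG_{\bs{0}}$ is also bounded, by (i) and because its elements satisfy
$$
\frac{\mu_0}{2}\|\bv\|_{\bV}^2\le\Phi(\bv)\le(\ff+\bu,\bv)_2\le C_\Omega\|\ff+\bu\|_{\LL}\|\bv\|_{\bV}.
$$
By Lemma~\ref{weak}, $\bG_{\bs{0}}$ is thus a compact metrizable space in the weak topology, and the sets $\bG_{\bs{0}}\cap\bG_{\bw}$ are closed in it.

{\bf Step 3.} Any finitely many sets $\bG_{\bw_1},\dots,\bG_{\bw_m}$ have a common point. Suppose not. Fix $\bu\in\Uad$, and let $\bs{K}$ be the convex hull of $\bw_1,\dots,\bw_m$. The continuous functions $a_j(\bv)=\max\{R(\bv,\bu,\bw_j),0\}$ then have no common zero, so
$$
\bv\mapsto\frac{\sum_ja_j(\bv)\,\bw_j}{\sum_ja_j(\bv)}
$$
is a continuous map of $\bs{K}$ into itself. By Lemma~\ref{brouwer} it has a fixed point $\bv$. Since $R$ is concave in its last argument,
$$
0=b(\bv,\bv)=R(\bv,\bu,\bv)\ge\frac{\sum_ja_j(\bv)R(\bv,\bu,\bw_j)}{\sum_ja_j(\bv)}=\frac{\sum_ja_j(\bv)^2}{\sum_ja_j(\bv)}>0,
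$$
a contradiction.

{\bf Step 4.} By Steps 2 and 3, the sets $\bG_{\bs{0}}\cap\bG_{\bw}$ are closed subsets of a compact metrizable space and have the finite intersection property. Their intersection, which is $\bG$ by \eqref{cap}, is therefore nonempty and sequentially weakly compact. A minimizing sequence for $J$ on $\bG$ has a subsequence converging weakly to a point of $\bG$, and this point is a minimizer by (ii). Equality \eqref{energy} holds by Remark~\ref{remenergy}. \hfill$\Box$

\begin{remark}
Continuity of $\mu$ was used only for \eqref{cap}. Under (i)--(vi) alone, the same proof shows that $\bigcap_{\bw}\bG_{\bw}$ is nonempty and that $J$ attains its minimum there. So a merely measurable viscosity is allowed if admissibility is defined by the inequalities $R(\bv,\bu,\bw)\le0$ in place of \eqref{vi}.
\end{remark}

\section{Necessity of the continuity assumption}

This section is not needed for the proof of Theorem~\ref{main}. It shows that the class of viscosities in that theorem cannot be enlarged within (iii) and (iv).

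\begin{theorem}\label{sharp}
Let $\mu$ satisfy {\rm (iii)} and {\rm (iv)} and be discontinuous at some $s_0>0$. Then for every nonempty bounded open set $\Omega\subset\mathbb{R}^3$ there are $\Uad$, $J$, $g$, $\ff$ satisfying {\rm (i), (ii), (v), (vi)} for which problem \eqref{p1}--\eqref{p4} has no optimal solution.
\end{theorem}

An example of such a viscosity is $\mu(s)=1$ for $s<1$ and $\mu(s)=2$ for $s\ge1$.

\medskip
{\bf Proof of Theorem \ref{sharp}.}

{\bf Step 1.} We construct a Lipschitz field $\by\in\bV$, a nonempty open set $A\subset\Omega$ and a smooth symmetric matrix field $\bN$, compactly supported in $\Omega$, such that $|\bN|\le1$ and
\begin{equation}\label{layer}
\E(\by)=\bN\ \text{ and }\ |\bN|=1\ \text{ in }A,\qquad \E(\by)=\bs{0}\ \text{ a.e. in }\Omega\setminus A.
\end{equation}
The field describes a rigidly rotating solid torus surrounded by a sheared layer.

We may assume that $\bs{0}\in\Omega$. For $a>0$ and $\rho=(x_1^2+x_2^2)^{1/2}>0$, define $d(\bx)\ge0$ by
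$$
\cosh d=c,\qquad c=\frac{|\bx|^2+a^2}{2a\rho}.
$$
(This is the hyperbolic distance from $(a,0)$ in the half-plane of the variables $\rho,x_3$.) We have
$$
\rho^2|\nabla c|^2=\Bigl(\frac{\rho}{a}-c\Bigr)^2+\frac{x_3^2}{a^2}=c^2-1,
$$
so wherever $d>0$, the function $d$ is smooth and $\rho|\nabla d|=1$. On the set $\{d\le3\}$ we have $|\bx|\le2a\cosh3$ and $\rho\ge a/(2\cosh3)$. This set is therefore compact and avoids the axis $\rho=0$, and we choose $a$ so small that it lies in $\Omega$.

The rigid rotation $\bk=(-x_2,x_1,0)$ satisfies $\E(\bk)=\bs{0}$, $|\bk|=\rho$ and $\bk\cdot\nabla d=0$. Take a smooth function $\chi$ compactly supported in $(0,3)$, with $0\le\chi\le1$ and $\chi=1$ on $[1,2]$. Put $A=\{1<d<2\}$ and
$$
\by=\sqrt2\,\min\{1,\max\{2-d,0\}\}\,\bk,\qquad
\bN=-\frac{\chi(d)}{\sqrt2}\,(\bk\otimes\nabla d+\nabla d\otimes\bk),
$$
extended by zero where these expressions are undefined. Since $\bk$ and $\nabla d$ are orthogonal and $|\bk|\,|\nabla d|=1$, we obtain $\dv\by=0$ and $|\bN|=\chi(d)$. The product rule gives \eqref{layer}.

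{\bf Step 2.} We choose the data. The monotone function $\beta$ is discontinuous at $s_0$, so there are $t_n\in(0,2s_0)$ with $t_n\to s_0$ and $\beta(t_n)\to\beta_*\ne\beta(s_0)$. The pairs
$$
\bv_n=t_n\by,\qquad \bu_n=(\bv_n\cdot\nabla)\bv_n-(1+\beta(t_n))\dv\bN
$$
converge strongly in $\bV\times\LL$ to
$$
\bv_*=s_0\by,\qquad \bu_*=(\bv_*\cdot\nabla)\bv_*-(1+\beta_*)\dv\bN.
$$
Let $\ff=\bs{0}$, let $g=1$ in $A$ and $g=1+2s_0\mu_1$ in $\Omega\setminus A$, let $\Uad$ be a closed ball in $\LL$ containing all $\bu_n$, and let
$$
J(\bv,\bu)=\|\bv-\bv_*\|_{\bV}^2+\|\bu-\bu_*\|_{\LL}^2.
$$
These data satisfy (i), (ii), (v) and (vi).

{\bf Step 3.} The pairs $(\bv_n,\bu_n)$ are admissible. Indeed, by \eqref{layer} the field
$$
\bs{Q}_n=(1+\beta(t_n))\bN-\mu(|\E(\bv_n)|)\E(\bv_n)
$$
equals $\bN$ in $A$ and $(1+\beta(t_n))\bN$ a.e.\ outside $A$. Thus $|\bs{Q}_n|\le g$ and $\bs{Q}_n:\E(\bv_n)=g|\E(\bv_n)|$ a.e., so for all $\bw\in\bV$
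$$
\phi_g(\bw)-\phi_g(\bv_n)\ge\int_\Omega\bs{Q}_n:\E(\bw-\bv_n)\,dx.
$$
The left side of \eqref{vi} at $\bv=\bv_n$ is therefore at least
$$
-b(\bv_n,\bw)+(1+\beta(t_n))\int_\Omega\bN:\E(\bw-\bv_n)\,dx,
$$
which equals $(\bu_n,\bw-\bv_n)_2$ by \eqref{skew} and integration by parts.

It follows that $\inf_{\bG}J=0$, so only $(\bv_*,\bu_*)$ could be optimal. For this pair, however, \eqref{energy} reads
$$
s_0\bigl(\beta(s_0)+1\bigr)\operatorname{meas}A=s_0(1+\beta_*)\operatorname{meas}A,
$$
which is false. By Remark~\ref{remenergy}, the pair is not admissible. \hfill$\Box$

\begin{remark}
The proof in \cite{AS} uses hemicontinuity of the operator $\mathbf{M}\colon\bV\to\bV'$ for which $\langle\mathbf{M}(\bv),\bh\rangle$ is the right side of \eqref{der}. By \eqref{layer}, $\langle\mathbf{M}(t\by),\by\rangle=t\mu(t)\operatorname{meas}A$ for $t>0$. So hemicontinuity of $\mathbf{M}$ implies the continuity assumed in Theorem~\ref{main}.
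\end{remark}

\end{document}
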